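# A short convergence proof for randomized average block methods on factorised linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Wang and Zhang proved mean square error bounds for two block methods for the factorised system $UV\beta=y$: BRK-RK for consistent systems and BREK-RK for inconsistent ones. The bounds assume full rank factors whose inner dimension is the smallest, the standard starting vectors, and a stepsize below a threshold set by the blocks. We give a short, self-contained proof of their theorem with the same stepsize range and constants, after correcting two misprints in its statement. A single inequality for a single block step shows that a weighted sum of the squared errors changes, in expectation, by at most a fixed factor per iteration. The exponential bounds follow at once.

**Keywords.** Factorised linear systems, randomized average block Kaczmarz method, Lyapunov function

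**2020 Mathematics Subject Classification.** 65F10, 65F20

## 1. Introduction

Low-rank data are often stored as a product of two thin matrices. Regression on such data leads to the factorised linear system

$$UV\beta=y,\tag{1}$$

with $U\in\mathbb C^{m\times k}$, $V\in\mathbb C^{k\times n}$ and $y\in\mathbb C^m$. One can avoid forming $UV$ by alternating between steps for the two subsystems

$$Ux=y\qquad\text{and}\qquad Vb=x.\tag{2}$$

Ma, Needell and Ramdas [1] did this with the randomized Kaczmarz (RK) method [2] and its extended version REK [3]. Necoara [4] introduced the randomized average block Kaczmarz (RABK) method, which needs no pseudoinverses, and Du, Si and Sun [5] gave its extended version REABK. Zhao, Wang and Zhang [6] applied these block steps to (2) and obtained the methods BRK-RK and BREK-RK. Their main result, [6, Theorem 4.1], bounds the mean square error of both. Related work treats more general sampling [7], regularized factorised systems [8] and factorised tensor problems [9].

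The proof in [6], the only one we know, handles the sequences of the algorithm one after another. It proves a convergence theorem for RABK, analyzes an auxiliary iterate for the second subsystem, inserts the REABK theorem [5, Theorem 2.7], and estimates the resulting nested geometric sums. Counting the cited proof, it derives the basic contraction estimate four times and a perturbation estimate twice.

In this paper we treat the sequences together. We write the estimate for one step with an inexact right-hand side so that the perturbation has the *same weight on both sides* (Lemma 3.1). Inequalities of this form chain directly, and the weights they require are exactly the constants in [6]. The proof thus needs one lemma, no earlier convergence theorem and no summation of series.

The estimates inside the lemma are not new. The contraction estimate goes back to [2, 4, 5]. The use of Young's inequality to separate off the perturbation, and the view of each REABK update as an RABK step, come from [5]; see also [7]. Weighted sums of Lyapunov functions are a standard tool for interconnected systems [10]. Our contribution is the balanced form of the lemma and the resulting function (12), which replaces the successive analyses.

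Throughout, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_F$ the Frobenius norm. We write $\sigma_{\max}(A)$ and $\sigma_{\min}(A)$ for the largest and smallest nonzero singular values of $A$. The rows of $A$ and the entries of $g$ indexed by $\mathcal I$ are $A_{\mathcal I,:}$ and $g_{\mathcal I}$. The expectation given the first $t-1$ iterations is $\mathbb E_{t-1}$.

Section 2 recalls the methods, Section 3 proves the lemma and Section 4 proves the theorem. Section 5 shows by example that one of our corrections to the printed statement is necessary, and Section 6 concludes.

## 2. Preliminaries and the two methods

As in [6], we assume that $U$ and $V$ have rank $k<m,n$. Let $\beta_*$, $x_*$ and $b_*$ be the least-norm least squares solutions of $UV\beta=y$, $Ux=y$ and $Vb=x_*$, respectively. Since $U$ is injective and $V$ is surjective, $\beta$ minimizes $\|y-UV\beta\|$ exactly when $V\beta=x_*$. Hence

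$$b_*=\beta_*\in\operatorname{range}(V^*),\qquad Vb_*=x_*,\qquad U^*(y-Ux_*)=0.\tag{3}$$

Fix a stepsize $\alpha>0$. Let $A$ be a nonzero matrix whose rows are partitioned into blocks. Draw a block $\mathcal I$ with probability $\|A_{\mathcal I,:}\|_F^2/\|A\|_F^2$, and define the random linear map

$$G_A\,g=\frac{\alpha}{\|A_{\mathcal I,:}\|_F^2}(A_{\mathcal I,:})^*g_{\mathcal I}.$$

One RABK step for $Au=c$ is $u\mapsto u-G_A(Au-c)$. Zero blocks are never drawn, and we omit them from all sums and maxima. For a parameter $\varepsilon>0$, put

$$\theta_A=\max_{\mathcal I}\frac{\sigma_{\max}^2(A_{\mathcal I,:})}{\|A_{\mathcal I,:}\|_F^2},\qquad
\rho_A=1-\frac{(2\alpha-\alpha^2\theta_A)\sigma_{\min}^2(A)}{\|A\|_F^2},\qquad
w_A=\frac{(1+\varepsilon)\alpha^2\theta_A}{\varepsilon^2\|A\|_F^2}.$$

The rows of $U$ are split by a partition $\{\mathcal I_i\}$ of $\{1,\dots,m\}$. The rows of $U^*$ and of $V$ are split by a partition $\{\mathcal J_j\}$ of $\{1,\dots,k\}$. Algorithms 4 and 5 of [6] then read as follows, with a new independent draw in every update.

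> **BREK-RK.** Start from $z_0=y$, $x_0=0$, $b_0=0$. For $t=1,2,\dots$, set
>
> $$\begin{aligned}z_t&=z_{t-1}-G_{U^*}(U^*z_{t-1}),\\ x_t&=x_{t-1}-G_U(Ux_{t-1}-y+z_t),\\ b_t&=b_{t-1}-G_V(Vb_{t-1}-x_t).\end{aligned}$$
>
> **BRK-RK.** Use the same iteration with $z_t=0$ for all $t$.

## 3. The RABK step with an inexact right-hand side

Suppose that we aim at a vector $u_*$ but take an RABK step with right-hand side $Au_*+d$. The error $e=u-u_*$ then becomes $e-G_A(Ae-d)$.

**Lemma 3.1.** *Let $0<\alpha<2/\theta_A$ and $\varepsilon>0$. Fix vectors $e\in\operatorname{range}(A^*)$ and $d$, and put $e^+=e-G_A(Ae-d)$. Then $e^+\in\operatorname{range}(A^*)$ and*

$$\mathbb E\|e^+\|^2+w_A\|d\|^2\le(1+\varepsilon)\big(\rho_A\|e\|^2+w_A\|d\|^2\big).\tag{4}$$

*If $d=0$, then also*

$$\mathbb E\|e^+\|^2\le\rho_A\|e\|^2.\tag{5}$$

*In particular, $0\le\rho_A<1$.*

*Proof.* The map $G_A$ takes values in $\operatorname{range}(A^*)$, which gives the first claim. For any $g$, summing over the blocks gives

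$$\mathbb E[G_Ag]=\frac{\alpha A^*g}{\|A\|_F^2},\qquad
\mathbb E\|G_Ag\|^2=\frac{\alpha^2}{\|A\|_F^2}\sum_{\mathcal I}\frac{\|(A_{\mathcal I,:})^*g_{\mathcal I}\|^2}{\|A_{\mathcal I,:}\|_F^2}\le\frac{\alpha^2\theta_A}{\|A\|_F^2}\|g\|^2.\tag{6}$$

Take $g=Ae$ and expand the square. Since $\|Ae\|\ge\sigma_{\min}(A)\|e\|$ on $\operatorname{range}(A^*)$,

$$\mathbb E\|e-G_AAe\|^2\le\|e\|^2-\frac{2\alpha-\alpha^2\theta_A}{\|A\|_F^2}\|Ae\|^2\le\rho_A\|e\|^2,$$

which is (5). Now apply Young's inequality $\|u+v\|^2\le(1+\varepsilon)\|u\|^2+(1+1/\varepsilon)\|v\|^2$ to $e^+=(e-G_AAe)+G_Ad$, and use (6) with $g=d$. This gives

$$\mathbb E\|e^+\|^2\le(1+\varepsilon)\rho_A\|e\|^2+\varepsilon w_A\|d\|^2.$$

Adding $w_A\|d\|^2$ to both sides proves (4). $\square$

## 4. Convergence of the BRK-RK and BREK-RK methods

**Theorem 4.1** ([6, Theorem 4.1]). *Let $U\in\mathbb C^{m\times k}$ and $V\in\mathbb C^{k\times n}$ have rank $k<m,n$, and start the methods as in Section 2. Then $b_*=\beta_*$, and the following hold for all $\varepsilon>0$ and $t\ge0$.*

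(a) *Suppose that (1) is consistent and $0<\alpha<2/\max\{\theta_U,\theta_V\}$. With $\widehat\rho=\max\{\rho_U,\rho_V\}$, BRK-RK satisfies*

$$\begin{aligned}\mathbb E\|b_t-\beta_*\|^2&\le\varepsilon w_V\|x_*\|^2\sum_{l=0}^{t-1}\rho_U^{t-l}(1+\varepsilon)^l\rho_V^l+(1+\varepsilon)^t\rho_V^t\|b_*\|^2\\&\le(1+\varepsilon)^t\widehat\rho^{\,t}\big(\|b_*\|^2+w_V\|x_*\|^2\big).\end{aligned}\tag{7}$$

(b) *Let (1) be consistent or inconsistent, and suppose that $0<\alpha<2/\max\{\theta_U,\theta_{U^*},\theta_V\}$. With $\widehat\rho=\max\{(1+\varepsilon)\rho_U,(1+\varepsilon)\rho_{U^*},\rho_V\}$, BREK-RK satisfies*

$$\mathbb E\|b_t-\beta_*\|^2\le(1+\varepsilon)^t\widehat\rho^{\,t}\Big(\|b_*\|^2+w_V\|x_*\|^2\big(1+w_U\sigma_{\max}^2(U)\big)\Big).\tag{8}$$

In both parts $(1+\varepsilon)\widehat\rho<1$ for small $\varepsilon$, so the convergence is exponential. Writing out $w_U$ and $w_V$ turns (7) and (8) into formulas (11) and (12) of [6], with the notation matched as in Table 1.

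*Table 1: Correspondence of notation.*

| Here | $\theta_U$ | $\theta_{U^*}$ | $\theta_V$ | $\rho_U$ | $\rho_{U^*}$ | $\rho_V$ |
|---|---|---|---|---|---|---|
| In [6] | $\beta^{\mathcal I}_{\max}=\widetilde\beta^{\mathcal I}_{\max}$ | $\widetilde\beta^{\mathcal J}_{\max}$ | $\beta^{\mathcal J}_{\max}$ | $\rho=\widetilde\eta$ | $\widetilde\rho$ | $\eta$ |

We have corrected two misprints. The last term in the first line of (7) is printed in [6] with exponent $l$ instead of $t$. The constant $\widetilde\beta^{\mathcal J}_{\max}$ is printed with row blocks $U_{\mathcal J_j,:}$ instead of the column blocks $U_{:,\mathcal J_j}$ that the algorithm uses; see Section 5. The choice $z_0=y$ is made in the proof in [6].

*Proof.* The equality $b_*=\beta_*$ is part of (3). Define the errors

$$e_t=b_t-b_*,\qquad f_t=x_t-x_*,\qquad h_t=y-Ux_*-z_t.$$

By (3), the three updates become

$$\begin{aligned}h_t&=h_{t-1}-G_{U^*}(U^*h_{t-1}),\\ f_t&=f_{t-1}-G_U(Uf_{t-1}-h_t),\\ e_t&=e_{t-1}-G_V(Ve_{t-1}-f_t).\end{aligned}$$

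We have $e_0=-b_*\in\operatorname{range}(V^*)$ and $f_0=-x_*\in\mathbb C^k=\operatorname{range}(U^*)$. In case (a), $h_t=0$ for all $t$. In case (b), $h_0=-Ux_*\in\operatorname{range}(U)$. So Lemma 3.1 applies to every update that is performed, conditionally on all earlier draws. Taking $\mathbb E_{t-1}$ gives, in both cases,

$$\mathbb E_{t-1}\big[\|e_t\|^2+w_V\|f_t\|^2\big]\le(1+\varepsilon)\big(\rho_V\|e_{t-1}\|^2+w_V\mathbb E_{t-1}\|f_t\|^2\big).\tag{9}$$

(a) Since $h_t=0$, (5) gives $\mathbb E\|f_t\|^2\le\rho_U^t\|x_*\|^2$. The middle member $S_t$ of (7) satisfies

$$S_0=\|b_*\|^2,\qquad S_t=(1+\varepsilon)\rho_VS_{t-1}+\varepsilon w_V\rho_U^t\|x_*\|^2.$$

Hence $\mathbb E\|e_t\|^2\le S_t$ by (9) and induction. The same recurrence shows that $T_t=S_t+w_V\rho_U^t\|x_*\|^2$ satisfies

$$T_t=(1+\varepsilon)\big(\rho_VS_{t-1}+w_V\rho_U^t\|x_*\|^2\big)\le(1+\varepsilon)\widehat\rho\,T_{t-1}.\tag{10}$$

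Thus $S_t\le T_t\le(1+\varepsilon)^t\widehat\rho^{\,t}\,T_0$, which completes (7).

(b) Applying (4) to $f_t$ and then (5) to $h_t$ gives

$$\mathbb E_{t-1}\big[\|f_t\|^2+w_U\|h_t\|^2\big]\le(1+\varepsilon)\big(\rho_U\|f_{t-1}\|^2+w_U\rho_{U^*}\|h_{t-1}\|^2\big).\tag{11}$$

Put

$$\Phi_t=\|e_t\|^2+w_V\big(\|f_t\|^2+w_U\|h_t\|^2\big).\tag{12}$$

By (9), then (11) and the definition of $\widehat\rho$,

$$\mathbb E_{t-1}\Phi_t\le(1+\varepsilon)\Big(\rho_V\|e_{t-1}\|^2+w_V\mathbb E_{t-1}\big[\|f_t\|^2+w_U\|h_t\|^2\big]\Big)\le(1+\varepsilon)\widehat\rho\,\Phi_{t-1}.\tag{13}$$

Hence $\mathbb E\|e_t\|^2\le\mathbb E\Phi_t\le(1+\varepsilon)^t\widehat\rho^{\,t}\,\Phi_0$. Finally,

$$\Phi_0=\|b_*\|^2+w_V\big(\|x_*\|^2+w_U\|Ux_*\|^2\big),$$

and $\|Ux_*\|\le\sigma_{\max}(U)\|x_*\|$ gives (8). $\square$

**Remark 4.2.** Inequality (13) says more than (8). In case (b), suppose that $\lambda=(1+\varepsilon)\widehat\rho>0$. Then $\lambda^{-t}\Phi_t$ is a nonnegative supermartingale. Ville's inequality states that such a process $M_t$ satisfies $\mathbb P(\sup_tM_t\ge a)\le\mathbb EM_0/a$ for all $a>0$. Therefore, for $0<\delta<1$, with probability at least $1-\delta$,

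$$\|b_t-\beta_*\|^2\le\lambda^t\Phi_0/\delta\qquad\text{for all }t\ge0\text{ simultaneously}.$$

For the RK method this use of Ville's inequality is known [11, 12].

## 5. An example

We show that part (b) fails if $\widetilde\beta^{\mathcal J}_{\max}$ is formed from row blocks of $U$, as printed in [6]. Take

$$U=\begin{pmatrix}2&0&0&0\\0&0&2&0\\0&1&0&0\\0&0&0&1\\0&0&0&0\end{pmatrix},\qquad V=\begin{pmatrix}I_4&0\end{pmatrix}\in\mathbb C^{4\times5},\qquad y=(1,0,0,0,1)^T.$$

Let $\mathcal I_1=\mathcal J_1=\{1,2\}$, $\mathcal I_2=\{3,4,5\}$ and $\mathcal J_2=\{3,4\}$. All three printed block constants equal $1/2$, whereas $\theta_{U^*}=4/5$. The printed statement would thus allow $\alpha=3$ and would give $\mathbb E\|b_t-\beta_*\|^2\to0$.

Let $\zeta_t$, $\xi_t$ and $\chi_t$ be the first entries of $z_t$, $x_t$ and $b_t$. For $\alpha=3$, the updates

$$\zeta_t=-\tfrac75\zeta_{t-1},\qquad\xi_t=\xi_{t-1}+\tfrac34(1-\zeta_t-2\xi_{t-1}),\qquad\chi_t=\chi_{t-1}+\tfrac32(\xi_t-\chi_{t-1})$$

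occur independently with probabilities $1/2$, $4/5$ and $1/2$. Otherwise the entry is unchanged. Consequently $\mathbb E\zeta_t^2=(37/25)^t$, and

$$\mathbb E(\chi_t-\chi_{t-1})^2=\tfrac98\,\mathbb E(\xi_t-\chi_{t-1})^2,\qquad\mathbb E(\xi_t-\xi_{t-1})^2=\tfrac9{20}\,\mathbb E(1-\zeta_t-2\xi_{t-1})^2.$$

If $\chi_t$ were bounded in mean square, these identities would make first $\xi_t$ and then $\zeta_t$ bounded in mean square, a contradiction. So $\mathbb E\|b_t-\beta_*\|^2$ is unbounded.

## 6. Conclusion

The error bounds of [6] for BRK-RK and BREK-RK follow from one inequality for one RABK step. Because the perturbation has the same weight on both sides of that inequality, the interlaced updates combine into a single Lyapunov function. Its initial value supplies the constant in the bound, and its one-step factor is the rate.
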